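# Recursive partitioning does not solve the Pallet Loading Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pallet Loading Problem (PLP) asks for the largest number of identical rectangular boxes that can be placed orthogonally on a rectangular pallet. Lins, Lins and Morabito conjectured in 2003 that an optimal packing can always be found by recursively splitting the pallet into two rectangular or L-shaped pieces. We disprove this conjecture. A $116\times113$ pallet holds 208 boxes of size $9\times7$, but no packing obtained by such splitting has more than 207. We then show that no fixed bound on the number of corners of the pieces repairs the method. There is an infinite family of instances in which every recursive two-way partition of every optimal packing uses a piece with $\Omega(n^{1/6})$ corners, where $n$ is the optimum. In all of these instances the area, Barnes, Isermann and packing bounds are exact.

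*Keywords:* Packing; Pallet loading; Recursive partitioning; Upper bounds

## 1. Introduction

An instance of the Pallet Loading Problem (PLP) is a quadruple $(L,W,a,b)$ of positive integers with $L\ge W\ge a\ge b$. The task is to place as many $a\times b$ boxes as possible on an $L\times W$ pallet, without overlap and with edges parallel to those of the pallet. Boxes may be turned through a right angle.

Instances are usually solved by finding a packing and an upper bound that agree. Letchford and Amaral (2001) ranked the main upper bounds and found that a linear programming bound was exact on nearly all of their test instances. Good packings are obtained by cutting the pallet recursively into simple pieces. A particularly successful method of this kind is the *L-approach* of Lins et al. (2003), who conjectured that it always finds an optimal packing. Since the L-approach is a dynamic program whose size is polynomial in $L$ and $W$, the conjecture would give an exact pseudo-polynomial algorithm for the PLP.

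Our purpose is to show that the conjecture is false, and that it stays false when L-shapes are replaced by pieces with any bounded number of corners. The smallest counterexample given here, $(116,113,9,7)$, has ordinary proportions and can be checked by hand.

The idea is to use the argument behind the Barnes bound to locate the wasted area. For suitable instances, the waste in an optimal packing must consist of isolated unit squares, and no straight cut can run past one of these squares at close range. We construct instances in which the squares are so crowded that the cuts needed by a recursive method do not exist.

The paper is organized as follows. Section 2 reviews the relevant bounds and methods. Section 3 locates the waste. Section 4 disproves the conjecture, and Section 5 treats pieces with more corners. Section 6 contains closing remarks.

## 2. Known bounds and methods

### 2.1. Upper bounds

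The *area bound* is $\lfloor LW/ab\rfloor$. The bound of Barnes (1979) improves on it by cutting each box into $a\times1$ or $b\times1$ strips and applying a result of Barnett and Kynch (1967). The bound of Isermann (1987) and the *packing bound* come from linear programs. Letchford and Amaral (2001) proved that the packing bound dominates the Barnes and Isermann bounds, and that these two dominate the area bound. Thus all four are exact whenever the area bound is attained, as it is in our examples.

Exact results for large collections of instances with at most 100 boxes are given by Alvarez-Valdés et al. (2005) and Martins and Dell (2008).

### 2.2. Recursive methods

The five-block pattern of Bischoff and Dowsland (1982) divides a rectangle into four rectangles surrounding a fifth. Recursive block heuristics were developed by Scheithauer and Terno (1996) and Morabito and Morales (1998).

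An *L-shape* is a rectangle with a smaller rectangle removed from one corner. The L-approach splits a rectangle or L-shape into two such pieces, and then treats each piece recursively. It includes guillotine cutting. It also includes the five-block recursion, because removing one outer block leaves an L-shape that splits into two L-shapes of two blocks each.

Lins et al. (2003) based their conjecture on more than 20,000 test instances, and Birgin et al. (2010) greatly extended the experiments. The closest negative result known to us is that of Queiroz et al. (2015). They showed that the L-approach can fail for the unconstrained two-dimensional knapsack problem, which allows several types of rectangle. We know of no earlier counterexample for the PLP.

### 2.3. A general model

The pallet is $[0,L]\times[0,W]$, and *square* $(p,q)$ means $[p,p+1]\times[q,q+1]$. Fix a packing. An uncovered square is a *hole*. A *piece* is a set of squares of the pallet that contains each box either entirely or not at all. It need not be connected.

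A *corner* of a piece is a lattice point at which exactly one or three of the four incident squares belong to the piece. A rectangle has four corners and an L-shape has six. Every maximal straight segment of the boundary of a piece has a corner at each end.

A *recursive partition* of the packing is a finite rooted binary tree of pieces such that:

- the root is the pallet;
- the children of a piece are disjoint subsets of it that together contain all of its boxes;
- each leaf contains at most one box.

Waste may therefore be discarded at any step. Methods that stop at rectangular arrays of parallel boxes are covered, since such arrays can be split further by guillotine cuts. Every packing produced by the L-approach has a recursive partition into rectangles and L-shapes.

The restriction to integer coordinates is harmless. Rounding all coordinates down preserves box sizes, containment and disjointness, and does not increase the number of corners.

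An *H-block* is a rectangle whose width is a multiple of $a$ and whose height is a multiple of $b$. A *V-block* is defined with $a$ and $b$ exchanged. Either kind can be filled without waste.

## 3. Locating the waste

From now on $a>b$ are odd, and
$$ca-db=2$$
for some odd positive integers $c,d$ with $c<b$. In particular, $a$ and $b$ are coprime. The simplest case is $a=b+2$ and $c=d=1$. We write
$$P=ab,\qquad \alpha=ca,\qquad \beta=db,\qquad D=(P-\alpha)/2 .$$

Let $1\le w\le b-2$. Call an instance *$w$-tight* if
$$L\equiv-1,\quad W\equiv-w \pmod a,\qquad\quad L\equiv w,\quad W\equiv1\pmod b. \tag{1}$$
Then $LW\equiv w\pmod P$, so the area bound is $(LW-w)/P$. A packing that attains this bound is called *extremal*. It has exactly $w$ holes.

Lemmas 1, 3 and 4 concern an extremal packing of a $w$-tight instance. The first is an equality case of the classical colouring argument that underlies the Barnes bound.

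**Lemma 1.** *Every hole $(p,q)$ satisfies $p\equiv-1\pmod a$ and $q\equiv0\pmod b$. Over the $w$ holes, $p$ takes each of the values $0,\dots,w-1$ modulo $b$ once, and $q$ takes each of the values $-w,\dots,-1$ modulo $a$ once. In particular, no two holes lie in equal or adjacent columns, or in equal or adjacent rows.*

**Proof.** Let $g\in\{a,b\}$. For residues $u,v\in\{0,\dots,g-1\}$, let $\omega(u,v)$ count the holes congruent to $(u,v)$ modulo $g$. Put $U=\{u:u<L\bmod g\}$ and $V=\{v:v<W\bmod g\}$.

The pallet has $(\lfloor L/g\rfloor+1_U(u))(\lfloor W/g\rfloor+1_V(v))$ squares in class $(u,v)$. Each box splits into $g\times1$ or $1\times g$ strips. Hence the number of covered squares in the class is a function of $u$ plus a function of $v$.

As $w<g$, there are $u_0,v_0$ with $\omega(u_0,\cdot)=\omega(\cdot,v_0)=0$. Therefore
$$\omega(u,v)=\omega(u,v)-\omega(u_0,v)-\omega(u,v_0)+\omega(u_0,v_0)=\bigl(1_U(u)-1_U(u_0)\bigr)\bigl(1_V(v)-1_V(v_0)\bigr).$$
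Since $\omega\ge0$, it is the indicator of either $U\times V$ or $U^c\times V^c$.

For $g=a$, the first set has $(a-1)(a-w)>w$ elements, so the second occurs. For $g=b$, the second has $(b-w)(b-1)>w$ elements, so the first occurs. This gives the stated residues. The abscissae of two holes thus differ by a non-zero multiple of $a$, and their ordinates by a non-zero multiple of $b$. □

Let $S$ be the set of non-negative integer combinations of $a$ and $b$.

**Lemma 2.** *If $z$ and $z+1$ both belong to $S$, then $z\ge D$.*

**Proof.** Write $z=ia+jb$ and $z+1=i'a+j'b$ with non-negative integer coefficients. The number $2(i'-i)a$ is congruent to $\alpha$ modulo both $a$ and $b$. It therefore equals $\alpha+tP$, where $t$ must be odd. If $t\ge1$, then $z+1\ge i'a\ge(P+\alpha)/2$. If $t\le-1$, then $z\ge ia\ge(P-\alpha)/2$. □

A *cut* is a horizontal or vertical lattice segment in the pallet that meets the interior of no box. The sides of the pallet and of any piece are cuts. A horizontal cut *passes* a hole if it extends across the column of the hole and each neighbouring column of the pallet. For vertical cuts, replace columns by rows.

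**Lemma 3.** *A cut that passes a hole is at distance at least $D$ from it. In particular, every hole is at distance at least $D$ from each side of the pallet.*

**Proof.** By symmetry, suppose that the cut is horizontal and lies at distance $z\ge0$ below the hole. By Lemma 1, the column of the hole is filled by whole boxes between the cut and the hole. Thus $z\in S$.

The top edge of the hole lies on the bottom edge of a box or on the top of the pallet. In both cases that edge continues across a neighbouring column. This column has no holes, so it is filled by whole boxes over a height of $z+1$, starting at the cut. Thus $z+1\in S$, and Lemma 2 applies. □

**Lemma 4.** *Distinct holes $(p,q)$ and $(p',q')$ satisfy $\max(|p-p'|,|q-q'|)\ge D$.*

**Proof.** Translate coordinates so that the holes are $(0,0)$ and $(p,q)$, with $p\ge2$. By Lemmas 1 and 3, all eight squares around $(0,0)$ are covered. The four boxes adjoining its edges are distinct. Each has both sides at least 2, and so covers at least one of the four diagonal neighbours. Hence each covers exactly one.

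Suppose that $(1,1)$ is covered by the box above the hole. Then row 1 has a box edge at $x=0$, and row 0 has one at $x=1$. Follow the line $y=1$ to the right from $x=0$ until, at $x=e$, it reaches the side of the pallet or is about to enter a box. Neither row has another hole, so $e-1$ and $e$ both belong to $S$. By Lemma 2, $[0,D+1]\times\{1\}$ is a cut.

Otherwise $(1,1)$ is covered by the box to the right, and $(1,-1)$ by the box below. The same argument shows that $[0,D+1]\times\{0\}$ is a cut.

If $p<D$, the cut just found passes the hole $(p,q)$ at distance at most $|q|$. Lemma 3 then gives $|q|\ge D$. □

## 4. A counterexample to the conjecture

**Instance 1** $(116,113,9,7)$**.** This instance is 4-tight, with $c=d=1$ and $D=27$. Since $116\cdot113=208\cdot63+4$, the area bound is 208.

Table 1 describes a packing. Take the seven blocks listed, together with the images of the first six under the half-turn $(x,y)\mapsto(116-x,113-y)$. These thirteen blocks do not overlap, and they cover everything except the squares $(80,35)$, $(44,42)$, $(71,70)$ and $(35,77)$. They hold $2\cdot98+12=208$ boxes.

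**Table 1.** An optimal packing for Instance 1

| Block | Type | Boxes |
|---|---|---|
| $[0,45]\times[0,42]$ | H | 30 |
| $[45,80]\times[0,36]$ | V | 20 |
| $[80,116]\times[0,35]$ | H | 20 |
| $[81,116]\times[35,71]$ | V | 20 |
| $[45,81]\times[36,43]$ | H | 4 |
| $[72,81]\times[43,71]$ | H | 4 |
| $[44,72]\times[43,70]$ | V | 12 |

**Theorem 1.** *The optimum of Instance 1 is 208, but every packing with a recursive partition into rectangles and L-shapes has at most 207 boxes. Hence the L-approach does not always find an optimal packing.*

**Proof.** Consider any packing of 208 boxes. It is extremal.

*Step 1: the holes.* By Lemma 3, each hole $(p,q)$ has $27\le p\le88$ and $27\le q\le85$. Lemma 1 now shows that the four holes have abscissae $35,44,71,80$ and, in some order, ordinates $35,42,70,77$.

Call a hole *left* if $p\le44$ and *right* otherwise. Call it *low* if $q\le42$ and *high* otherwise. By Lemma 4, each of the four combinations occurs exactly once.

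*Step 2: the long cuts.* Mark the nine squares $(p,q)$ with $p\in\{25,58,90\}$ and $q\in\{25,56,87\}$. None is a hole, and no box covers two of them.

A horizontal cut that extends across two marked columns passes both left holes or both right holes. It therefore passes a low hole and a high hole. Let its height be $y$. By Lemma 3, the low hole forces $y\le15$ or $y\ge63$, and the high hole forces $y\le50$ or $y\ge98$. Hence $y\le15$ or $y\ge98$, so the cut is below all the marks or above all of them.

Likewise, a vertical cut that extends across two marked rows passes a left hole and a right hole. Its abscissa satisfies $x\le17$ or $x\ge99$, so all the marks lie on one side of it.

*Step 3: a rectangular or L-shaped piece has at most three marks or at least eight.* Replace each abscissa of the piece by the number of marked columns to its left, and each ordinate by the number of marked rows below it. This gives a possibly degenerate L-shape on a $3\times3$ board, whose area is the number of marks in the piece. By Step 2, each of its six sides that has length at least 2 lies on the border of the board.

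After a reflection, the shape is
$$([x_0,x_2]\times[y_0,y_1])\cup([x_0,x_1]\times[y_0,y_2]),$$
where $x_0\le x_1\le x_2$ and $y_0\le y_1\le y_2$. For a rectangular piece, take $x_1=x_2$ and $y_1=y_2$.

If $x_2-x_0\le1$ or $y_2-y_0\le1$, the area is at most 3. Otherwise the left and bottom sides lie on the border, so $x_0=y_0=0$. There are then three cases.

- Suppose that $y_1\ge2$. The right side lies on the border, so $x_2=3$. If $y_1=3$, the area is 9. If $y_1=2$, the side at height $y_1$ has length at most 1, so $x_1\ge2$. The top side then lies on the border, so $y_2=3$ and the area is at least 8.
- The case $x_1\ge2$ is symmetric.
- Suppose that $x_1,y_1\le1$. If either is 0, the area is at most 3. If both are 1, the two inner sides have length at most 1, and the area is 3.

*Step 4: conclusion.* Suppose that the packing has a recursive partition into rectangles and L-shapes. The root has nine marks. A piece with at least eight marks is not a leaf, and one of its children has at least four marks. By Step 3, that child has at least eight. This produces an infinite branch, a contradiction. □

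## 5. Pieces with more corners

We now allow arbitrary pieces with at most $k$ corners. Lemmas 3 and 4 show that each hole needs an area of $D^2$ to itself. We first prove that a recursive partition needs more than this, by a factor depending only on $k$. We then construct packings in which the area per hole tends to $D^2$.

### 5.1. The area needed by a recursive partition

**Theorem 2.** *Suppose that an extremal packing of a $w$-tight instance has a recursive partition in which every piece has at most $k$ corners, where $k\ge4$. Then*
$$LW\ge\Bigl(1+\frac1{9k}\Bigr)wD^2 .$$

**Proof.** The *neighbourhood* of a hole is the open axis-parallel square of side $2D$ with the same centre. By Lemma 3 it lies in the pallet. By Lemma 4, each point lies in at most four neighbourhoods, since each of the four quadrants about the point contains at most one of their centres.

If the boundary of a piece meets the neighbourhood of a hole, then the neighbourhood contains a corner of the piece. Otherwise some side of the piece would cross the whole neighbourhood, passing the hole at distance less than $D$. Consequently:

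(∗) *The boundary of a piece meets at most $4k$ neighbourhoods.*

Put $\theta=32k^2$. Visit the nodes of the tree from the leaves upwards. *Select* a node if it contains more than $\theta$ holes that lie in no previously selected node. At most $w/\theta$ nodes are selected.

The *region* of a selected node is what remains of it after its selected descendants are removed. The part of the pallet outside all selected nodes is one more region, and it has at most $\theta$ holes. The regions partition the pallet.

Call a hole *deep* if its neighbourhood meets the boundary of no selected node. The neighbourhood of a deep hole lies in a single region. By (∗), the number of deep holes is at least
$$w-\frac{4kw}{\theta}=\Bigl(1-\frac1{8k}\Bigr)w. \tag{2}$$

Next we bound the number $z$ of deep holes in one region. The region of a leaf has none, because a piece containing a neighbourhood contains the four boxes adjoining its hole.

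In the region of any other selected node, at most $\theta$ holes come from each child. A deep hole of this region that belongs to neither child adjoins a box of one of the children, and so lies on that child's boundary. By (∗), there are at most $8k$ such holes. In every region, therefore,
$$z\le2\theta+8k\le(8k+\tfrac12)^2 .$$

Consider a region with $z\ge1$. By Lemma 4, the open squares of side $D$ centred at its deep holes are disjoint. The Minkowski sum of their union with a centred square of side $D$ is the union of the corresponding neighbourhoods, which lies in the region.

The planar Brunn–Minkowski inequality states that $|X+Y|^{1/2}\ge|X|^{1/2}+|Y|^{1/2}$ for non-empty bounded open sets, where $|\cdot|$ denotes area (see Gardner, 2002). The region thus has area at least
$$(\sqrt z+1)^2D^2\ \ge\ \Bigl(1+\frac{2}{8k+1/2}\Bigr)zD^2 .$$
Summing over the regions and using (2), we obtain
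$$\frac{LW}{wD^2}\ge\Bigl(1-\frac1{8k}\Bigr)\Bigl(1+\frac2{8k+1/2}\Bigr)=1+\frac{8k-5/2}{64k^2+4k}\ge1+\frac1{9k}.$$
The last step uses $k\ge4$. □

### 5.2. Packings with crowded holes

**Instance 2.** Let $N\ge7$ satisfy $N\equiv3\pmod4$. Take $a,b,c,d$ as in Section 3, with $b\ge c(N^2-N+9)$. Set
$$w=N^2-2N+3,\qquad L=\frac{(N+4)P+\beta+w\alpha}{2},\qquad W=\frac{(N+4)P+\alpha+w\beta}{2}.$$
As $w$ is even, $L$ and $W$ are integers. The relation $\alpha-\beta=2$ gives (1), so the instance is $w$-tight.

**Theorem 3.** *Instance 2 has an extremal packing.*

**Proof.** We lay out a distorted grid of blocks. We then fill the gaps and remove the overlaps that occur at its junctions.

*Step 1: coordinates.* Let $e_j=1$ for even $j$ and $e_j=0$ for odd $j$. A *junction* is a pair $(i,j)$ with $1\le i,j\le N$. It is *outer* if $i$ or $j$ belongs to $\{1,N\}$, and *inner* otherwise. Define
$$m(i,j)=\begin{cases}0&\text{if } i+j\text{ is odd},\\ 1&\text{if } i+j\text{ is even and }(i,j)\text{ is outer},\\ 2&\text{if } i+j\text{ is even and }(i,j)\text{ is inner}.\end{cases}$$
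This will be the number of holes at the junction.

The sum $\sum_jm(i,j)$ equals $(N+1)/2$ for $i\in\{1,N\}$ and $N-1$ otherwise. Hence the partial sums $K_i=\sum_{i'\le i}\sum_jm(i',j)$ are all even, with $K_0=0$ and $K_N=w$.

For $1\le i\le N$ and $0\le j\le N$, put
$$s(i,j)=\begin{cases}K_{i-1}+\sum_{1\le j'\le j}m(i,j')&\text{if } i\text{ is odd},\\[2pt] K_i-\sum_{1\le j'\le j}m(i,j')&\text{if } i\text{ is even}.\end{cases}$$
Also put
$$t(1,j)=1+(\lfloor j/2\rfloor\bmod2),\qquad t(N,j)=N+2+(\lfloor j/2\rfloor\bmod2),$$
and, for $1<i<N$,
$$t(i,0)=i+2+e_i,\qquad t(i,j)=i+2-e_j\quad(0<j<N),\qquad t(i,N)=i+1-e_i .$$
Both $s$ and $t$ are non-decreasing in $i$, with $0\le s\le w$ and $1\le t\le N+3$. For $0<j<N$, $t$ is strictly increasing in $i$.

Moreover, $t(i,j)+e_j+s(i,j)$ is always even. For $i\in\{1,N\}$, this follows from $s(i,j)\equiv\lceil j/2\rceil\pmod 2$. For $1<i<N$, it follows because $s(i,0)$ and $s(i,N)$ are even, while $s(i,j)\equiv i\pmod 2$ for $0<j<N$. We may therefore define integers
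$$x(i,j)=\frac{t(i,j)P+e_j\beta+s(i,j)\alpha}{2},\qquad y(i,j)=\frac{t(i,j)P+e_j\alpha+s(i,j)\beta}{2}.$$
Complete these by $x(0,j)=y(0,j)=0$, $x(N+1,j)=L$ and $y(N+1,j)=W$. Both functions are non-decreasing in their first argument.

*Step 2: cells.* For $0\le i,j\le N$, define the cell
$$C(i,j)=[x(i,j),x(i+1,j)]\times[y(j,i),y(j+1,i)].$$
Put $A=(P+\alpha)/2$. Then $a$ divides $A$, and $b$ divides $A-1=(P+\beta)/2$.

The width of $C(i,j)$ is a multiple of $a$, except possibly when $i=0$ and $j$ is even, or $i=N$ and $j$ is odd. Its height is a multiple of $b$, except possibly when $j=0$ and $i$ is even, or $j=N$ and $i$ is odd.

Two of the exceptional cells, $C(0,0)$ and $C(N,N)$, are V-blocks of size $(A-1)\times A$. The others have area zero. Indeed, both $s$ and $t$ agree at $(i,0)$ and $(i+1,0)$ for even $i$ with $2\le i\le N-1$, and at $(i,N)$ and $(i+1,N)$ for odd $i\le N-2$. All remaining cells are H-blocks.

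For $0<i,j<N$, the width of $C(i,j)$ has the form $(uP+v\alpha)/2$, with $u\ge1$, $v\ge0$ and $u+v$ even. It is therefore at least $A$. Similarly, its height is at least $A-1$.

*Step 3: gaps and overlaps.* At junction $(i,j)$, put
$$\Delta x=x(i,j)-x(i,j-1),\qquad \Delta y=y(j,i)-y(j,i-1).$$
Let $J(i,j)$ be the rectangle bounded by these two abscissae and these two ordinates. As functions on unit squares,
$$\sum_{i,j}1_{C(i,j)}=1_{\text{pallet}}+\sum_{i,j}\operatorname{sgn}(\Delta x\,\Delta y)\,1_{J(i,j)}. \tag{3}$$

To see this, write the indicator of each rectangle as the alternating sum of the indicators of the four north-east quadrants based at its vertices. This is the familiar corner-counting device; compare Wagon (1987). Terms along the sides of the pallet cancel in pairs. The four terms at the corners of the pallet give $1_{\text{pallet}}$. The four terms at a junction give the corresponding summand in (3).

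Call $J(i,j)$ a *gap* if $\Delta x\Delta y<0$, and an *overlap* if $\Delta x\Delta y>0$. If both differences are negative, $J$ shares its north-east vertex with $C(i-1,j-1)$ and its south-west vertex with $C(i,j)$. If both are positive, it shares its north-west vertex with $C(i,j-1)$ and its south-east vertex with $C(i-1,j)$.

Write $\tau(i,j)=t(i,j)-t(i,j-1)$ and $m=m(i,j)=m(j,i)$. Then
$$2\Delta x=\tau(i,j)P+(-1)^j\beta-(-1)^im\alpha,\qquad 2\Delta y=\tau(j,i)P+(-1)^i\alpha-(-1)^jm\beta .$$
The values of $\tau(i,j)$ are as follows:

- $-(-1)^j$ at an inner junction;
- $-e_i$ when $1<i<N$ and $j\in\{1,N\}$;
- $0$, $1$ or $-1$ when $i\in\{1,N\}$, according as $j$ is odd, $j\equiv2\pmod 4$ or $j\equiv0\pmod4$.

*Step 4: the four kinds of junction.*

(i) *Outer, with $m=1$.* Here $i$ and $j$ are odd, $\Delta x=1$ and $\Delta y=-1$. The gap is a single hole.

(ii) *Inner, with $m=0$.* Here $\Delta x=-(-1)^j(P-\beta)/2$ and $\Delta y=-(-1)^i(P-\alpha)/2$ have opposite signs. The gap is a V-block, which we fill.

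(iii) *Outer, with $m=0$.* Suppose that $i\in\{1,N\}$ and $j$ is even. The case $j\in\{1,N\}$ follows by exchanging the coordinates, together with $a,b$ and $\alpha,\beta$. We have $\Delta x=(\pm P+\beta)/2$ and $\Delta y=-A$, so $J$ is a V-block with both sides at most $P$. If $j\equiv2\pmod4$, it is a gap, which we fill.

If $j\equiv0\pmod4$, it is an overlap, and both differences are negative. Consider the H-block $C(0,j-1)$ if $i=1$, or $C(N,j)$ if $i=N$. Both of its sides are at least $P$, because
$$t(1,j-1)=t(j,0)-t(j-1,0)=2,\qquad N+4-t(N,j)=t(j+1,N)-t(j,N)=2 .$$
Take the $P\times P$ square in this cell at the vertex shared with $J$. Refill that square as a V-block, and delete the boxes that form $J$. This cancels the overlap in (3) and leaves no hole. No cell is used for two such junctions.

(iv) *Inner, with $m=2$.* Here $(\Delta x,\Delta y)=-(-1)^j(A+1,A-2)$, so $J$ is an overlap. The two cells concerned are $C(i-1,j-1)$ and $C(i,j)$ if $i,j$ are even, and $C(i,j-1)$ and $C(i-1,j)$ if they are odd. All their indices lie strictly between $0$ and $N$. The parities of a cell's indices determine which of these four roles it can play, so no cell is used twice.

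After a translation and possibly a reflection, $J=[0,A+1]\times[0,A-2]$. One cell has its south-west vertex at the origin, and the other has its north-east vertex at $(A+1,A-2)$. Delete from these cells the H-blocks
$$R_1=[0,A]\times[0,A-1],\qquad R_2=[1,A+1]\times[-1,A-2],$$
respectively. By Step 2, the cells are large enough for this.

The function $1_{R_1}+1_{R_2}-1_J$ is the indicator of the V-block $[1,A]\times[-1,A-1]$ together with the two squares $(0,A-2)$ and $(A,-1)$. Fill this V-block, leaving the two squares as holes.

After all these changes, (3) says that the indicators of the boxes and holes sum to $1_{\text{pallet}}$. We therefore have a packing, and it has $\sum m(i,j)=w$ holes. □

### 5.3. No bound on the number of corners suffices

**Theorem 4.** *In Instance 2 with $N\ge39$, every recursive partition of every optimal packing contains a piece with more than $(N-1)/117$ corners.*

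*Consequently, for any fixed coprime odd positive integers $c\le d$, there is an infinite sequence of PLP instances with $L/W\to1$ and $a/b\to d/c$ in which pieces with $\Omega(n^{1/6})$ corners are needed to reach the optimum $n$. The implied constant depends on $c$ and $d$.*

**Proof.** By Theorem 3, every optimal packing is extremal. The assumption on $b$ says that $P\ge(w+N+6)\alpha$. Hence
$$W\le L\le\frac{(N+4)P+(w+1)\alpha}{2}\le(N+5)D .$$
Also $w>(N-1)^2$. If every piece has at most $k$ corners, Theorem 2 gives
$$\frac1{9k}<\Bigl(\frac{N+5}{N-1}\Bigr)^2-1=\frac{12}{N-1}+\frac{36}{(N-1)^2}\le\frac{13}{N-1}.$$
Thus $k>(N-1)/117$.

For the second statement, note that $ca-db=2$ has integer solutions, and each has $a\equiv b\pmod2$. Replacing $(a,b)$ by $(a+d,b+c)$ changes this common parity. We can therefore choose an odd solution with
$$c(N^2-N+9)\le b<c(N^2-N+11).$$
As $N\to\infty$, we have $a/b\to d/c$ and $P=\Theta(N^4)$. It follows that $L/W\to1$ and $n=(LW-w)/P=\Theta(N^6)$. □

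## 6. Conclusions

We have shown that the L-approach fails on an instance with 208 boxes. We have also shown that every method based on recursive two-way splitting into pieces with a bounded number of corners fails on some instance. Splitting into a bounded number of pieces at once does not help. A union of $r$ disjoint pieces with at most $k$ corners each has at most $rk$ corners, so such a split can be carried out by two-way splits within the model of Section 2.3.

In all of our examples, the four bounds compared by Letchford and Amaral (2001) equal the optimum. A gap between one of these bounds and the best recursive packing may therefore be due entirely to the packing method, in which case no stronger bound can close it.

Several questions are not answered here. We prove a loss of at least one box, and make no claim about larger losses. We do not know whether 208 is the smallest optimum at which the L-approach fails, or whether the exponent $1/6$ can be increased. Finally, Theorem 4 rules out one family of pseudo-polynomial algorithms, but it does not settle the computational complexity of the PLP.
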